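\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\seg}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{An Order--Optimal Composition Law for Self--Stabilizing Private Summation with Nonincreasing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iterative summation protocol that keeps drawing fresh noise can forget its past, but it keeps losing privacy. We determine how small this loss can be. There are $n$ nodes with unbounded real secrets and no shared keys, and an eavesdropper reads every message. At the end of epoch $r=1,\dots,R$, the root mean square error must be at most $\sigma_r$, whatever the memories held when the epoch began. For every nonincreasing schedule $\sigma$, we find up to absolute constants the least pure differential privacy loss of a fault--free run, per unit change of a secret. It is $\sum_r1/\sigma_r$ plus $\sqrt n$ times the Salem--Zygmund sum of $1/\sigma_R,\dots,1/\sigma_1$. For a constant schedule this is $(R+\sqrt{nR\ln(R+1)})/\sigma_R$, so the logarithm is necessary. The upper bound is attained on a directed ring. The lower bound holds on every network. It also covers the ring protocol of Liu et al., and shows how far their guarantee can be improved by any protocol that forgets old noise.
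\end{abstract}

\section{Introduction}

Summation is a basic step of distributed data analysis. When an eavesdropper can read every link, the nodes protect their inputs by adding noise \cite{dwork2006,huang2012}. If nothing ever goes wrong, each node can perturb its secret once and reuse the result. This is optimal in a natural family of consensus algorithms \cite{nozari2017}, and it is known in telemetry as memoization \cite{erlingsson2014}. However, an unlucky or corrupted noise value then stays in the answer forever. A long--running network should be able to recover from a bad state, which is the aim of self--stabilization \cite{dijkstra1974}.

Liu, Liu, Zhang, Qin and Lei \cite{liu2020} proposed a ring protocol, SI-PPSP, that draws fresh noise of decaying size $v(k)$ at every step $k$. Its estimate depends on recent noise only. The price is a privacy guarantee proportional to $\sum_k1/v(k)$, obtained by adding the losses of the steps. Advanced composition \cite{dwork2010} replaces such a sum by a root of a sum of squares, but gives up pure privacy. Private averaging that survives disturbances is studied in \cite{ridgley2020} under a different notion of privacy. For a single estimate, an error of order $\sqrt n$ is known to be necessary \cite{beimel2008}. We know of no published result that determines the privacy cost of repeated recovery.

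This paper determines that cost, up to absolute constants, for unbounded real secrets and every nonincreasing error schedule $\sigma_1\ge\dots\ge\sigma_R$. List the precisions from last to first as $a_j=1/\sigma_{R+1-j}$, with $a_j=0$ for $j>R$, and put
\begin{align}
\cF&=\sum_{j\ge1}a_j+\sqrt n\,\cS(a),\label{eq:F}\\
\cS(a)&=\sum_{j\ge1}\frac{\big(\sum_{l\ge j}a_l^2\big)^{1/2}}{j\sqrt{\ln(j+1)}}.\notag
\end{align}
The series $\cS$ is the one that Salem and Zygmund used to prove continuity of random Fourier series \cite{salem1954}. Our contributions are the following.
\begin{enumerate}
\item[(i)] We construct a self--stabilizing protocol on the directed ring whose fault--free run loses $O(\cF)$ privacy per unit change of a secret.
\item[(ii)] We prove that every protocol without shared keys that forgets old noise loses $\Omega(\cF)$ in the same sense, with any amount of interaction.
\item[(iii)] We evaluate $\cF$ for the polynomial and exponential schedules of \cite{liu2020}. For noise of size $1/k$ and long runs, the guarantee of \cite{liu2020} can be improved within this class by a factor of order $n^{3/2}$, and by no more.
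\end{enumerate}
Section \ref{sec:problem} sets up the problem and Section \ref{sec:protocol} describes the protocol. Section \ref{sec:results} states the results, Section \ref{sec:examples} works through two examples, and Section \ref{sec:conclusions} concludes. The proofs are in the appendices.

\noindent{\bf Notations.} The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The segment between $x$ and $z$ is $\seg xz$, and integrals over it are unoriented. We write $\KL$ for the Kullback--Leibler divergence. A Laplace variable of scale $b$ has density $e^{-|z|/b}/(2b)$.

\section{Problem Definition}\label{sec:problem}

\subsection{Network}

Nodes $1,\dots,n$, with $n>2$, form a synchronous directed ring. Node $i$ has a secret $s_i\in\R$, a global clock, a private source of fresh randomness, and a memory with fixed public initial contents. The random sources are independent, so there are no shared keys. Messages and computations are over the reals.

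A run has $K=2nR$ steps, divided into $R$ \emph{epochs} of $2n$ steps. At the end of epoch $r$, node $i$ outputs an estimate $y_i(r)$ of $\sum_js_j$. A \emph{fault} may overwrite all memories and messages in transit, but not the secrets, the clock or the program.

\subsection{Privacy and Recovery Requirements}

We use the privacy notion of \cite{liu2020}. It is pure differential privacy, and $\delta$ is an adjacency radius.

\begin{definition}
A protocol is $(\epsilon,\delta,K)$--differentially private if changing one secret by at most $\delta$ changes the probability of any set of transcripts of the fault--free run by a factor of at most $e^\epsilon$. It has \emph{privacy rate} $\kappa$ if it is $(\kappa\delta,\delta,K)$--differentially private for every $\delta>0$.
\end{definition}

The guarantees in \cite[Theorem 3]{liu2020} are privacy rates.

\begin{definition}
Consider the requirement that, for all secrets and all $i$ and $r$,
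\begin{equation}\label{eq:acc}
\E\Big(y_i(r)-\sum_js_j\Big)^2\le\sigma_r^2 .
\end{equation}
A protocol is \emph{recovering} with schedule $\sigma$ if, in the fault--free run, (\ref{eq:acc}) holds almost surely conditionally on everything that happened before epoch $r$. It is \emph{self--stabilizing} with schedule $\sigma$ if (\ref{eq:acc}) holds whenever epoch $r$ runs without faults from arbitrary memories and messages in transit.
\end{definition}

A self--stabilizing protocol is recovering. We prove the upper bound for the stronger property and the lower bound for the weaker one.

SI-PPSP has the weaker property. It starts from $x_i(0)=s_i$ and sets $x_i(k+1)=x_{i-1}(k)+\beta_i(k)-\beta_{i-1}(k)$, with independent centered noises $\beta_i(k)$ and indices modulo $n$. Its estimate is $\sum_{l=0}^{n-1}x_i(k+l)$. By telescoping, the error of this estimate is
\begin{equation}\label{eq:sippsp}
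\sum_{l=0}^{n-2}\big(\beta_i(k+l)-\beta_{i+l+1}(k+l)\big),
\end{equation}
which is independent of everything before step $k$.

\section{Achievement with a Token Method}\label{sec:protocol}

Each node keeps track of the likelihood function that its disclosures have created. It repeatedly tests whether its secret lies away from the mode. A negative answer makes the likelihood steeper, which costs privacy. A positive answer adds variance to the estimate, but it flattens part of the likelihood, which returns privacy. A token collects these returns and spends them on stronger tests at the following nodes.

\subsection{Accounts and Probes}

Fix $B\ge2$. An \emph{account} is a point $x\in[0,B]$ together with a bounded measurable $\lambda:[0,B]\to[0,\infty)$ such that
$$G(u)=\exp\int_{\seg xu}(2+\lambda)$$
is convex on $[0,B]$. The \emph{blank} account has $x=0$ and $\lambda=0$. Memory contents that do not describe an account are read as blank. Define
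$$\Phi=\int_0^B(e^\lambda-1),\qquad D(z)=\int_{\seg xz}(e^\lambda-1).$$
We call $\Phi$ the \emph{potential} of the account.

Let $\nu$ be the measure on $[0,B]\setminus\{x\}$ such that $\nu((t,B])=1/G'(t)$ for almost every $t>x$, and $\nu([0,t))=1/|G'(t)|$ for almost every $t<x$. It exists because $G$ is convex. Its mass is at most $1$ because $|G'|\ge2G\ge2$. Let $G_z(u)$ be the value of $G$ at the point of $\seg xz$ nearest to $u$.

A \emph{probe} has a private input $u\in[0,B]$ and parameters $0<\tau\le1/8$ and $P\ge B$. Put $M=\lceil\sqrt{BP}\rceil$ and
$$\omega(z)=\frac1\tau\min\Big\{1,\sqrt{\frac{D(z)+B}{P}}\Big\}.$$
The probe \emph{jumps} to a point $z$ drawn from the measure
$$\frac{G_z(u)}{M\omega(z)}\,\nu(dz),$$
whose total mass we call $q(u)$. With probability $1-q(u)$ it \emph{stays}. It returns
$$\xi=\frac1M\Big(x-\int\sgn(t-x)\,\nu(dt)\Big)+\sgn(z-x)\,\omega(z),$$
where the last term is omitted if it stays. The account is then updated. After a jump, $\lambda$ is set to $0$ on $\seg xz$ and $x$ moves to $z$. After a stay, $\lambda$ is increased by the function $|q'|/(1-q)$. The update depends on $u$ only through the outcome.

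\subsection{Sweeps}

Fix an integer $\bar b\ge8$, and put $w=\bar b^2$ and $B=w+2$. For $l\in\Z$ let
$$f_l(s)=1+\int_{-\infty}^s\max\{0,1-|t/w-l|\}\,dt .$$
Then $f_l$ takes values in $[1,B-1]$ and $\sum_lf_l'=1$. Each node has an account for every $l$, initially blank. Divide the ring into $\lceil n/\bar b\rceil$ groups of at most $\bar b$ consecutive nodes. Within a group, $N$ denotes three times the size of that group.

\begin{algorithm}[htb]{{\bf Sweep} with parameters $b\in[8,\bar b]$ and $P\ge8B^3$}
\begin{algorithmic}[1]
\STATE Node $1$ creates a token $(S,Q,U)$ with $S=0$. Nodes $i=1,\dots,n$ in turn perform steps 2--4 and pass it on.
\STATE If $i$ is the first node of its group, set $Q=U=0$.
\STATE Draw $Y$ and $Y'$ by adding independent Laplace noises of scale $\bar b$ to $s_i$. Let $l_0$ be an integer nearest to $Y/w$, and let $g(s)=s-\sum_{|l-l_0|\le1}f_l(s)$. Add $g(Y')-\bar b^2g''(Y')$ to $S$.
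\STATE Treat the accounts $l=l_0-1,l_0,l_0+1$ in turn. If $U+\Phi>NP$, make the account blank. Add its potential to $U$. Probe it $M$ times with input $f_l(s_i)$, each time with the current value of
$$\tau=\min\Big\{\frac18,\ \frac1b+\frac{Q}{48NP}\Big\}.$$
Each probe adds $\xi$ to $S$. A jump to $z$ also adds $D(z)$, computed before the update, to $Q$.
\STATE The result is the value of $S$ after node $n$.
\end{algorithmic}
\end{algorithm}

A \emph{session} is a sequence of sweeps with the same $\bar b$ and the same accounts. Its first sweep has $P=8B^3$. After a sweep with parameter $b$, the value of $P$ is multiplied by $1+48/b$.

\subsection{The Protocol}

Let $R_t=2^{2^t}$. Divide the positive integers into the blocks $\cJ_0=\{1,2,3\}$ and $\cJ_t=\{R_t,\dots,R_{t+1}-1\}$ for $t\ge1$, and put $W_t=\sum_{j\in\cJ_t}a_j^2$. For each $t$ with $W_t>0$, the epochs $R+1-j$ with $j\in\cJ_t$ and $j\le R$ form one session with its own accounts. This session uses $\bar b=R_{t+1}+8$ and runs on the scaled secrets $\alpha s_i$, where
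$$\alpha=\frac1{\ln\bar b}\Big(\sum_{j\in\cJ_t}a_j+\sqrt{nW_t\ln\bar b}\Big).$$
With $C_0=1100$, put
$$\rho_j=18C_0\Big(\frac{na_j^2}{\alpha^2}+\frac{a_j}\alpha\Big)+\frac1{R_{t+1}}.$$
Epoch $R+1-j$ consists of $\lceil8\rho_j\rceil$ sweeps, each with $b=\lceil8\rho_j\rceil/\rho_j\in[8,\bar b]$.

The tokens of an epoch travel together, and each node processes them in order. This has the same effect as running the sweeps one after another. Node $n$ averages the results, divides by $\alpha$, and sends this estimate around the ring. The whole exchange fits in $2n$ steps, and messages left from earlier epochs are ignored. The parameters $\bar b,b,P,\alpha$ are computed from the clock. We call this protocol the Self--Stabilizing Privacy--Preserving Summation Protocol (SS-PPSP).

\begin{remark}
The closest work in spirit is \cite{joseph2018}, where users spend privacy only when a statistic seems to have changed. Its accuracy rests on distributional assumptions and on stored budget counters. It is known that an interactive protocol can lose much less than the sum of its steps \cite{joseph2019}, and that composed randomized responses have a purely private approximation with square root loss \cite{bun2018}. An error lower bound of order $\sqrt{nT}$ over $T$ steps is proved in \cite{feldman2025} for memory that can be read rather than overwritten. Our alternation of drift and reset was suggested by Az\'ema's martingale \cite{emery1989}, and the rule for $\tau$ by self--tuned learning rates \cite{auer2002}. The correction in step 3 is classical Laplace deconvolution \cite{stefanski1990}.
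\end{remark}

\section{Main Results}\label{sec:results}

\subsection{Accuracy Analysis}

The first lemma collects the properties of a probe. For an account, let
$$\Lambda(u)=\exp\Big(-\int_{\seg xu}(1+\lambda)\Big).$$
Let $\omega_*$ equal $\omega(z)$ if the probe jumps to $z$, and $0$ if it stays.

\begin{lemma}\label{lem:probe}
The following hold for every account and every probe.
\begin{enumerate}
\item[(i)] $q\le1/2$, and the updated pair is again an account.
\item[(ii)] $\E\xi=u/M$, $\var\xi\le\E\omega_*^2$, and $\E\omega_*\le2B/M$.
\item[(iii)] A jump to $z$ lowers $\Phi$ by $D(z)$. A stay raises $\Phi$ by at most $8\tau(\Phi+2P)/M$.
\item[(iv)] The update multiplies $\Lambda(u)$ by the likelihood of the outcome under input $u$, up to a factor independent of $u$.
\item[(v)] $2+\lambda\le C\ln(2+\Phi)$ almost everywhere on $[1,B-1]$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:probe} is proved in Appendix A.

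\begin{theorem}\label{thm:accuracy}
For any positive $\sigma_1,\dots,\sigma_R$, SS-PPSP is self--stabilizing with schedule $\sigma$. The estimate of an epoch without faults is unbiased from every starting state.
\end{theorem}

The proof is in Appendix B. In particular, the mean absolute error at each node is at most $\sigma_r$.

\subsection{Privacy Analysis}

The blocks used by the protocol give a second form of the Salem--Zygmund sum.

\begin{lemma}\label{lem:blocks}
$\cS(a)\asymp\sum_{t\ge0}\sqrt{2^tW_t}$.
\end{lemma}

\begin{theorem}\label{thm:privacy}
For any positive $\sigma_1,\dots,\sigma_R$, the fault--free run of SS-PPSP has privacy rate $C\cF$.
\end{theorem}

Both statements are proved in Appendix C. The proof does not add up the losses of the probes. It bounds the likelihood ratio of the whole transcript, in which jumps cancel earlier stays.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
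Let $\sigma_1\ge\dots\ge\sigma_R>0$ and $0<\epsilon\le1$. If a protocol is recovering with schedule $\sigma$ and is $(\epsilon,\delta,K)$--differentially private, then
$$\epsilon\ge c\,\delta\cF .$$
This holds for any communication graph and any epoch length.
\end{theorem}

The proof is in Appendix D. Pure privacy constrains even very unlikely transcripts, including those that look as if the secrets had moved between epochs. We steer the run toward such a transcript. The likelihood is made steep on an interval, then steeper on one of its halves, and so on. The gains from the different scales add up, and this produces the logarithmic weights in $\cS$.

\subsection{Accuracy and Privacy Tradeoff}

\begin{theorem}\label{thm:tradeoff}
Let $\sigma$ be nonincreasing. Let $\kappa^*$ be the infimum of the privacy rates of recovering protocols with schedule $\sigma$, or of self--stabilizing ones. In both cases $\kappa^*\asymp\cF$. In particular,
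\begin{equation}\label{eq:special}
\kappa^*\asymp\frac{T+\sqrt{nT\ln(T+1)}}{\sigma_R}
\end{equation}
holds in the following cases.
\begin{enumerate}
\item[(i)] If $\sigma_r$ is proportional to $r^{-\gamma}$ with $\gamma\ge0$, then $T=R$. Here the constants may depend on $\gamma$.
\item[(ii)] If $\sigma_r$ is proportional to $\phi^r$ with $0<\phi<1$, then $T=\min\{R,\lfloor1/(1-\phi)\rfloor\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix E. The first term of $\cF$ is, up to a constant, what a trusted curator pays by publishing the sum with fresh Laplace noise in every epoch. The second term is the cost of having no curator.

\section{Examples}\label{sec:examples}

\noindent{\bf Example 1.} Run SI-PPSP with Laplace noise of standard deviation $v_0/(k+1)$, and form the estimate from the last $n$ states of each epoch. By (\ref{eq:sippsp}), it is recovering with $\sigma_r\asymp v_0/(r\sqrt n)$. The privacy rate given in \cite[Theorem 3]{liu2020} is of order $K^2/v_0$. Table \ref{tab:rates} compares three ways of meeting this schedule.

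\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Protocol & Order of $\kappa\sigma_R$\\
\midrule
SI-PPSP, as analyzed in \cite{liu2020} & $n^{3/2}R$\\
One Laplace report per node and epoch & $n^{1/2}R$\\
SS-PPSP, and the lower bound & $R+\sqrt{nR\ln(R+1)}$\\
\bottomrule
\end{tabular}
\caption{Privacy rates when the error decays like $1/r$}
\label{tab:rates}
\end{table}

For $R\ge n\ln n$, the optimal rate is of order $K^2/(v_0n^{3/2})$. Thus no recovering protocol with this schedule avoids the quadratic growth in $K$, while the coefficient can be lowered by a factor of order $n^{3/2}$.

\medskip

\noindent{\bf Example 2.} No simpler expression in $\|a\|_2$ and $R$ alone can replace $\cS$. A constant schedule has $\cS(a)\asymp\|a\|_2\sqrt{\ln(R+1)}$. The schedule $a_j=2^{-j}$ has $\cS(a)\asymp\|a\|_2$. For $a_j=1/(\sqrt j\ln(j+1))$, every complete block has $W_t\asymp2^{-t}$. In that case $\|a\|_2$ stays bounded, while $\cS(a)$ grows like $\ln\ln R$ by Lemma \ref{lem:blocks}.

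\section{Conclusions}\label{sec:conclusions}

We determined, up to absolute constants, the optimal privacy rate of self--stabilizing summation of real secrets for every nonincreasing error schedule. The same rate is optimal under the weaker recovery property of SI-PPSP. The constants are large, and SS-PPSP uses exact real arithmetic and heavy local computation, so it establishes the limit and is not meant for deployment. Its accuracy is guaranteed after arbitrary faults, but its privacy is proved for fault--free runs only. Our lower bound does not address bounded secrets, schedules that increase, or privacy at a single radius $\delta$ with $\epsilon>1$.

\section*{Appendix A. Proof of Lemma \ref{lem:probe}}

For bounded measurable $\varphi$ and $u>x$, Fubini's theorem and $G'(t)=1/\nu((t,B])$ give
\begin{equation}\label{eq:fubini}
\int\varphi(z)\big(G_z(u)-1\big)\nu(dz)=\int_x^u\frac{\int_{(t,B]}\varphi\,d\nu}{\nu((t,B])}\,dt .
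\end{equation}
The mirror formula holds for $u<x$.

\noindent(i) The function $\omega$ is nondecreasing away from $x$, and $M\omega\ge8B$. Take $\varphi=1/(M\omega)$ in (\ref{eq:fubini}). It follows that $q$ is nondecreasing away from $x$ and that
\begin{equation}\label{eq:qprime}
|q'(t)|\le\frac1{M\omega(t)} .
\end{equation}
Since $q(x)\le1/(8B)$, we get $q\le(1+B)/(8B)\le1/2$.

After a jump to $z$, the new $G$ equals $e^{2|u-z|}$ on $\seg xz$. On each side of this segment it is a constant multiple of the old $G$. When we pass $x$ going away from $z$, the ratio $|G'|/G$ changes from $2$ to at least $2$. So the new $G$ is convex.

After a stay, the new $G$ is a constant multiple of $G/(1-q)$. It is smallest at $x$, so by symmetry it suffices to prove convexity on $(x,B)$. For $t>x$ put
$$\beta(t)=\int_{[0,x)}\frac{d\nu}{M\omega}+\int_{(x,t]}\frac{G\,d\nu}{M\omega}.$$
Then $q=\beta+Gq'/G'$ almost everywhere. Hence $\beta\le1/2$ and
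$$\Big(\frac G{1-q}\Big)'=\frac{G'(1-\beta)}{(1-q)^2}.$$
Let $t<t'$ be points of differentiability of $G$, so close that $G(t')\le2G(t)\le G'(t)$. Then
\begin{align*}
\beta(t')-\beta(t)&\le\frac{G(t')}{8B}\Big(\frac1{G'(t)}-\frac1{G'(t')}\Big)\\
&\le(1-\beta(t))\Big(1-\frac{G'(t)}{G'(t')}\Big).
\end{align*}
Thus $G'(1-\beta)$ is nondecreasing. So is $(1-q)^{-2}$, and convexity follows.

\noindent(ii) Taking $\varphi(z)=\sgn(z-x)$ in (\ref{eq:fubini}) gives $\E\xi=u/M$. Taking $\varphi=1$ gives $\E\omega_*\le(1+B)/M\le2B/M$. Finally, $\xi$ differs from a constant by $\pm\omega_*$.

\noindent(iii) The claim for jumps holds by definition. By (\ref{eq:qprime}), a stay raises $\lambda$ by at most $2/(M\omega)\le1$. So it raises $\Phi$ by at most
$$\frac4M\int_0^B\frac{e^\lambda}\omega\le\frac{4\tau}M\Big(\Phi+B+\sqrt P\int_0^B\frac{e^\lambda}{\sqrt{D+B}}\Big).$$
We have $D(z)+B\ge\int_{\seg xz}e^\lambda$. Integrating on each side of $x$ shows that the last integral is at most $2\sqrt{2(\Phi+B)}$. Now use $2\sqrt{2P(\Phi+B)}\le2P+\Phi+B$ and $B\le P$.

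\noindent(iv) A stay has likelihood $1-q(u)$, and the update multiplies $\Lambda(u)$ by $(1-q(u))/(1-q(x))$. A jump to $z>x$ has likelihood proportional to $G_z(u)$. Multiplying by $G_z$ changes $(\ln\Lambda)'$ from $-(1+\lambda)$ to $+1$ on $(x,z)$ and leaves it unchanged elsewhere. The update does the same. The case $z<x$ is symmetric.

\noindent(v) Let $u\in[1,B-1]$ be a point of differentiability with, say, $u>x$, and put $\mu=G'(u)/G(u)\ge2$. For almost every $d\in(0,1/\mu]$, convexity gives
$$G(u+d)\le G(u)+dG'(u+d)\le\frac2\mu G'(u+d).$$
So $2+\lambda\ge\mu/2$ almost everywhere on $[u,u+1/\mu]\subset[0,B]$. Hence $\Phi\ge(e^{\mu/2-2}-1)/\mu$, and $\mu\le C\ln(2+\Phi)$. Since $\mu=2+\lambda(u)$ for almost every $u$, the claim follows.

\section*{Appendix B. Proof of Theorem \ref{thm:accuracy}}

Consider one sweep, started from arbitrary accounts, and one group. Let $Q^*$ be the final value of $Q$ in the group, and let $\tau^*$ be the largest $\tau$ used in it.

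\emph{Growth of the potential.} Suppose an account has potential $\Phi_0$ before its $M$ probes. By Lemma \ref{lem:probe}(iii), its stays add at most
$$(e^{8\tau^*}-1)(\Phi_0+2P)\le16\tau^*(\Phi_0+2P)$$
in total. The test in step 4 ensures that the $N$ values $\Phi_0$ sum to at most $NP$. So the total $I$ added by all stays in the group satisfies
\begin{equation}\label{eq:growth}
I\le48\tau^*NP\le\min\Big\{6NP,\ \frac{48NP}b+Q^*\Big\}.
\end{equation}
Jumps remove $Q^*$ in total, and potentials are nonnegative. Hence $Q^*\le7NP$.

\emph{Error of step 3.} Let $\hat g=g(Y')-\bar b^2g''(Y')$. Integrating by parts twice against the Laplace density gives $\E(\hat g\mid Y)=g(s_i)$. The function $g$ is constant on $[Y-w/2,Y+w/2]$, and $|g'|\le1$, $|g''|\le1/w$. So $\hat g=g(Y)$ if $|Y'-Y|<w/2$, and otherwise
$$|\hat g-g(Y)|\le|Y'-Y|+1\le4(Y'-Y)^2/w .$$
Since $\E(Y'-Y)^4=72w^2$, we get $\E(\hat g-g(s_i))^2\le1152$.

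\emph{Error of the probes.} We have $s_i=g(s_i)+\sum_{|l-l_0|\le1}f_l(s_i)$. So the error of the sweep is the sum of the martingale differences $\hat g-g(s_i)$ and $\xi-f_l(s_i)/M$. The probes of the group contribute at most $\E\sum\omega_*^2$ to its variance. We distinguish three kinds of jumps.

A jump with $D(z)\le B$ has $\omega_*\le b\sqrt{2B/P}\le b/(2B)$, because $\tau\ge1/b$ and $P\ge8B^3$. By Lemma \ref{lem:probe}(ii), $\E\sum\omega_*\le2NB$. These jumps contribute at most $Nb$.

A jump with $D(z)>B$ and $\tau=1/8$ has $\omega_*^2\le128D(z)/P$. Since $Q^*\le7NP$, these jumps contribute at most $896N$.

A jump with $D(z)>B$ and $\tau<1/8$ raises $1/b+Q/(48NP)$ from $\tau$ to $\tau+\Delta$, where $\Delta=D(z)/(48NP)$. Since $1\le b\tau$,
\begin{align*}
\omega_*^2\le\frac{\min\{1,96N\Delta\}}{\tau^2}&\le(b+96N)\frac{\min\{\tau,\Delta\}}{\tau^2}\\
&\le2(b+96N)\Big(\frac1\tau-\frac1{\tau+\Delta}\Big).
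\end{align*}
These terms telescope to at most $2b(b+96N)$.

\emph{Total error.} Since $b\ge8$, a group of $n_0=N/3$ nodes contributes at most $1059n_0b+2b^2$. There are at most $n/\bar b+1$ groups, and $b\le\bar b$. So from any state, a sweep is unbiased and has variance at most $C_0(nb+b^2)$.

It follows that the errors of successive sweeps are uncorrelated. The average of the $\lceil8\rho_j\rceil$ sweeps of an epoch therefore has variance at most
$$C_0\Big(\frac n{\rho_j}+\frac{8\rho_j+1}{\rho_j^2}\Big)\le9C_0\Big(\frac n{\rho_j}+\frac1{\rho_j^2}\Big)\le\frac{\alpha^2}{a_j^2}.$$
Dividing the average by $\alpha$ gives (\ref{eq:acc}).

\section*{Appendix C. Proofs of Lemma \ref{lem:blocks} and Theorem \ref{thm:privacy}}

Comparison with an integral gives
$$\sum_{j\in\cJ_t}\frac1{j\sqrt{\ln(j+1)}}\asymp2^{t/2}.$$
For $j\in\cJ_t$, the quantity $(\sum_{l\ge j}a_l^2)^{1/2}$ lies between $\sqrt{W_{t+1}}$ and $\sum_{t'\ge t}\sqrt{W_{t'}}$. For $j=1$ it is also at least $\sqrt{W_0}$. Summing over $t$ proves Lemma \ref{lem:blocks}.

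Now consider one session of a fault--free run. We claim that before every sweep, the potentials of all the accounts of a group sum to at most $NP$. This is true initially. If it is true before a sweep, then step 4 makes no account blank. By (\ref{eq:growth}), the sum then changes by $I-Q^*\le48NP/b$, which is exactly the increase of $NP$. This proves the claim.

The sum of $1/b$ over the sweeps of the session is $\sum_j\rho_j$. By the choice of $\alpha$, it is at most $36C_0\ln\bar b+1$. Hence every account ends the session with
$$\Phi\le3\bar b\cdot8B^3\exp\big(48(36C_0\ln\bar b+1)\big).$$
By Lemma \ref{lem:probe}(v), it then has $2+\lambda\le C\ln\bar b$ almost everywhere on $[1,B-1]$.

Give the eavesdropper all the values $Y,Y'$ and all the outcomes of the probes. These determine every account, every token and every message, so it suffices to prove privacy for this larger record. Its likelihood is a product with one factor for each node and session. Let $s$ be the scaled secret of a node in the session under study.

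The Laplace draws contribute a factor whose logarithm is Lipschitz in $s$, with constant $2/\bar b\le2/b$ per sweep. These constants sum to at most $C\ln\bar b$.

By Lemma \ref{lem:probe}(iv), all the probes of account $l$ together contribute $\Lambda_l(f_l(s))/\Lambda^0(f_l(s))$, up to a factor independent of $s$. Here $\Lambda_l$ belongs to the final account and $\Lambda^0$ to the blank one. The function $\ln(\Lambda_l/\Lambda^0)$ is $C\ln\bar b$--Lipschitz on $[1,B-1]$. Moreover, $\sum_l|f_l(s)-f_l(s')|=|s-s'|$.

So the log--likelihood of the session is $C\alpha\ln\bar b$--Lipschitz in each unscaled secret. Since $\ln\bar b\asymp2^t$, the whole run has privacy rate
$$C\sum_t\Big(\sum_{j\in\cJ_t}a_j+\sqrt{n2^tW_t}\Big).$$
By Lemma \ref{lem:blocks}, this is at most $C\cF$.

\section*{Appendix D. Proof of Theorem \ref{thm:lower}}

Put $m=n-1$. Fix $s_n=0$, and let node $n$ announce its estimate $y$ at the end of each epoch. Each argument below uses finitely many values of the secrets. By privacy, the corresponding laws of the transcript have the same null sets.

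We use the standard product structure of transcripts. Given the messages so far, the private histories of the nodes are independent, and the law of each depends on that node's secret only. This follows by induction on the messages. Hence the transcript so far has a density $\prod_{i\le m}L_i(s_i)$, with $L_i>0$, relative to its law when all secrets are zero. The announcements of node $n$ do not change these factors. An epoch multiplies $L_i$ by a function $\ell_i$, and $\prod_i\ell_i(s_i)$ is the conditional density of that epoch.

The \emph{slope} of an interval $[z,z+h]$ at node $i$ is
$$\frac1h\ln\frac{L_i(z)}{L_i(z+h)}.$$
All slopes are initially zero. Applying privacy $\lceil h/\delta\rceil$ times shows that, almost surely and at all times,
\begin{equation}\label{eq:slope}
|\text{slope}|\le\frac\epsilon\delta+\frac1h .
\end{equation}

In a \emph{steered run}, we choose secrets before each epoch, at random and depending on the past transcript. We then draw the epoch from its conditional law given that past and those secrets. A steered transcript is absolutely continuous with respect to a true one, so (\ref{eq:slope}) still holds. By recovery, $\E(y-\sum_is_i)^2\le\sigma_r^2$ in epoch $r$, for whichever secrets we chose. We use two further facts.
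\begin{enumerate}
\item[(a)] If $s_i$ is placed at the left end of an interval of length $h$, the expected increase of its slope is a Kullback--Leibler divergence divided by $h$. It is therefore nonnegative.
\item[(b)] The slope of an interval is the mean of the slopes of its halves. Passing to the steeper half, meaning the one with the larger slope, loses nothing.
\end{enumerate}

\emph{Step 1: the last epoch.} In a true run, draw the secrets independently and uniformly from $\{0,h\}$, where $h=\delta/\epsilon$. Given the transcript they remain independent, and by (\ref{eq:slope}) their odds lie between $e^{-2}$ and $e^2$. So each has conditional variance at least $h^2/10$. Thus $\sigma_R^2\ge mh^2/10$, that is,
\begin{equation}\label{eq:step1}
\sqrt m\,a_1\le\sqrt{10}\,\epsilon/\delta .
\end{equation}

\emph{Step 2: the first term of $\cF$.} Steer node $1$ only, starting with the interval $[0,4\sigma_1]$. Before epoch $r$, pass to steeper halves until the length lies in $[4\sigma_r,8\sigma_r)$. This is possible because $\sigma$ is nonincreasing. Place $s_1$ at the left end.

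By Chebyshev's inequality, $y$ distinguishes the two ends with error probability at most $1/4$. By Pinsker's inequality, the divergence in (a) is at least $1/2$. So the expected slope grows by at least $1/(16\sigma_r)$. Now (\ref{eq:slope}) and (\ref{eq:step1}) give
\begin{equation}\label{eq:step2}
\sum_ja_j\le16\epsilon/\delta+4a_1\le C\epsilon/\delta .
\end{equation}

\emph{Step 3: the gain at one scale.}

\begin{lemma}\label{lem:stage}
Let $\eta,h>0$ with $\eta h\ge1$. Consider consecutive epochs that satisfy
$$\frac{mh}\eta\le\sigma_r^2,\qquad\sigma_r\le\frac m{1600\eta},\qquad\sum_r\frac m{\sigma_r^2}\ge2^{16}\eta^2 .$$
Suppose each node $i\le m$ has an interval $[z_i,z_i+2h]$ before these epochs. Then we can steer the epochs, and select one half of each interval, so that the mean slope over the $m$ nodes grows by at least $\eta/6$ in expectation.
\end{lemma}

\begin{proof}
Let $\theta_1,\theta_2$ be the current slopes of the left and right halves at a node. Its \emph{score} is
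\begin{equation}\label{eq:score}
\Psi=\max\big\{\tfrac34\theta_1+\tfrac14\theta_2,\ \theta_1-\eta,\ \theta_2-\eta\big\}.
\end{equation}
We inspect the score at the start and after each epoch. The node is \emph{active} as long as the first entry is strictly the largest. Once this fails, the node \emph{stops} and selects its steeper half. From then on its score is the slope of that half minus $\eta$, and its secret is placed at the left end of that half. By (a), its expected score does not decrease. A node that never stops selects its steeper half at the end.

Weighting the first and third entries of (\ref{eq:score}) by $2/3$ and $1/3$ shows that the initial score is at least the initial slope minus $\eta/3$. The final selected slope is at least the final score, and exceeds it by $\eta$ at a stopped node.

\emph{Gain of an active node.} In each epoch, let every active node independently take $s_i=z_i+h$ with probability $p$, and $s_i=z_i$ otherwise. The value $p\le p_0=1/(100\eta h)$ is chosen below. Fix an active node $i$. For $d=0,1,2$, let $\mu_d$ be the law of the epoch when $s_i=z_i+dh$ and the other secrets are drawn as prescribed. The ratios of these laws are the ratios of the values of $\ell_i$. Put
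$$Z=\ln\frac{d\mu_1}{d\mu_0},\quad V=\frac{d\mu_2}{d\mu_1},\quad H_i=\int(\sqrt{d\mu_1}-\sqrt{d\mu_0})^2 .$$
The epoch changes $\theta_1$ by $-Z/h$ and $\theta_2$ by $-(\ln V)/h$. Let $\Delta\Psi$ be the change of the score. The first entry of (\ref{eq:score}) gives
$$h\,\E_{\mu_0}\Delta\Psi\ge\tfrac12\KL(\mu_0\|\mu_1)+\tfrac14\KL(\mu_0\|\mu_2)\ge\tfrac12H_i .$$

Under $\mu_1$, use the first entry when $Z\le\ln4$ and the third otherwise. An active node has $\Psi<\theta_2+3\eta$. Also $-\ln V\ge1-V$ and $-\ln V\ge(1-V)/4-1$. Hence
$$h\Delta\Psi\ge\frac{1-V}4-\frac34Z\,\mathbf 1_{Z\le\ln4}-(4\eta h+1)\mathbf 1_{Z>\ln4}.$$
Put $X=1-e^{-Z/2}$. Under $\mu_1$ we have $\E V=1$, $\E X=H_i/2$ and $\E X^2=H_i$. Pointwise, $Z\mathbf 1_{Z\le\ln4}\le2X+2X^2$ and $\mathbf 1_{Z>\ln4}\le4X^2$. Therefore
$$h\,\E_{\mu_1}\Delta\Psi\ge-\big(\tfrac{25}4+16\eta h\big)H_i\ge-23\eta hH_i .$$
For every $p\le p_0$, the two cases combine to give
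\begin{equation}\label{eq:gain}
\E\Delta\Psi\ge\Big(\frac{1-p}2-23p\eta h\Big)\frac{H_i}h\ge\frac{H_i}{4h}.
\end{equation}

\emph{Choice of $p$.} Let $A$ be the number of active nodes. If $A<m/2$, take $p=0$. Otherwise we use a Cram\'er--Rao argument. The hypotheses give $Ahp_0\ge8\sigma_r$ and $Ap_0h^2\le\sigma_r^2$. Let $e(p)$ be the mean of $y$. It is within $\sigma_r$ of a constant plus $Ahp$, so $e(p_0)-e(p_0/2)\ge Ahp_0/4$. Choose $p\in[p_0/2,p_0]$ with $e'(p)\ge Ah/2$. At this value,
$$\var y\le2\sigma_r^2+2Aph^2\le4\sigma_r^2 .$$
Differentiating the density of the epoch in $p$ gives $e'(p)=\cov(y,\sum_i\zeta_i)$, where the sum is over active nodes and
$$\zeta_i=\frac{\ell_i(z_i+h)-\ell_i(z_i)}{(1-p)\ell_i(z_i)+p\,\ell_i(z_i+h)}.$$
We have $\E\zeta_i=0$. For $i\ne i'$, the product structure makes $\E\zeta_i\zeta_{i'}$ an alternating sum of the masses of four probability measures, so it is zero. Moreover,
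$$\E\zeta_i^2=\int\frac{(d\mu_1-d\mu_0)^2}{(1-p)\,d\mu_0+p\,d\mu_1}\le\frac{2H_i}p .$$
The Cauchy--Schwarz inequality now yields $\sum_iH_i\ge pA^2h^2/(32\sigma_r^2)$. By (\ref{eq:gain}), the expected total score grows in this epoch by at least
$$\frac{p_0A^2h}{256\sigma_r^2}\ge\frac{m^2}{2^{17}\eta\sigma_r^2}.$$

\emph{Conclusion.} On every path, one of two things happens. Either $A\ge m/2$ in all the epochs, and the conditional expected gains sum to at least $m\eta/2$. Or at least $m/2$ nodes stop, and their selected slopes exceed their scores by at least $m\eta/2$ in total. So the expected sum of the slopes grows by at least $m\eta/2-m\eta/3=m\eta/6$.
\end{proof}

\emph{Step 4: all scales.} The theorem is unchanged when the secrets, $\sigma$ and $\delta$ are scaled by a common factor. So assume $m\sum_ja_j^2=1$. Since $a$ is nonincreasing, $ma_j^2\le1/j$. Put
$$\Gamma_t=\sqrt{2^tmW_t},\qquad\eta_t=2^{-t-8}\Gamma_t .$$
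Then $\sum_t\Gamma_t\ge1$ and $mW_t=2^{t+16}\eta_t^2$. Call $j\in\cJ_t$ \emph{eligible} if $a_j\ge1600\eta_t/m$. Call $t\ge7$ \emph{good} if $\eta_t\ge R_t^{-1/4}$ and the eligible indices carry at least half of $W_t$.

The blocks occur in time in decreasing order of $t$. During each block $t\ge7$ with $W_t>0$, we shrink every node's interval from length $R_t^{1/2}$ to length $R_t^{1/4}=R_{t-1}^{1/2}$. This takes $2^{t-2}$ halvings.

Suppose $t$ is good. The eligible terms $ma_j^2$ are consecutive, each is at most $1/R_t\le\eta_t^2$, and they sum to at least $2^{t-2}\cdot2^{17}\eta_t^2$. So they contain $2^{t-2}$ disjoint stretches, each with sum at least $2^{16}\eta_t^2$. Every half--length $h$ lies in $[R_t^{1/4},R_t^{1/2}]$. Hence $\eta_th\ge1$ and $mha_j^2\le R_t^{-1/2}\le\eta_t$. We may therefore apply Lemma \ref{lem:stage} to each stretch. The expected mean slope grows by at least $2^{t-2}\eta_t/6\ge2^{-13}\Gamma_t$.

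In all other epochs and halvings we use (a) and (b), and lose nothing in expectation. The final length is $R_7^{1/4}=2^{32}$, so (\ref{eq:slope}) gives
$$\sum_{t\text{ good}}\Gamma_t\le2^{13}\epsilon/\delta+2^{-19}.$$

It remains to bound the other blocks. Those with $t\ge7$ and $\eta_t<R_t^{-1/4}$ contribute at most $\sum_{t\ge7}2^{t+8}R_t^{-1/4}\le1/4$. In any other block $t\ge7$ that is not good, the ineligible indices carry at least half of $W_t$. Then
$$2^{t+15}\eta_t^2\le1600\,\eta_t\sum_{j\in\cJ_t}a_j,$$
so $\Gamma_t\le13\sum_{j\in\cJ_t}a_j$. The blocks $t<7$ contain a bounded number of indices and contribute at most $C\sqrt m\,a_1$. By (\ref{eq:step1}) and (\ref{eq:step2}),
$$\sum_t\Gamma_t\le C\epsilon/\delta+\frac12 .$$
The left side is at least $1$, so it is at most $2C\epsilon/\delta$. Together with Lemma \ref{lem:blocks}, (\ref{eq:step2}) and $m\ge n/2$, this gives $\cF\le C\epsilon/\delta$.

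\section*{Appendix E. Proof of Theorem \ref{thm:tradeoff}}

Theorems \ref{thm:accuracy} and \ref{thm:privacy} give $\kappa^*\le C\cF$. A protocol with privacy rate $\kappa>0$ is $(1,1/\kappa,K)$--differentially private, so Theorem \ref{thm:lower} gives $\kappa^*\ge c\cF$.

As a function of the nonnegative sequence $a$, the quantity (\ref{eq:F}) is monotone, homogeneous and subadditive. Let $\mathbf 1_T$ be the sequence with $T$ ones followed by zeros. Its value of $\cF$ is of order $T+\sqrt{nT\ln(T+1)}$.

In case (i), $2^{-\gamma}a_1\mathbf 1_{\lceil R/2\rceil}\le a\le a_1\mathbf 1_R$, which gives (\ref{eq:special}).

In case (ii), $a_j=a_1\phi^{j-1}$ for $j\le R$. We have $\phi^{T-1}\ge\phi^{\phi/(1-\phi)}\ge1/e$. If $T<R$, then also $\phi^T\le e^{-1/2}$. Hence
$$e^{-1}a_1\mathbf 1_T\le a\le a_1\sum_{l\ge0}e^{-l/2}\,\mathbf 1_{(l+1)T},$$
and (\ref{eq:special}) follows again.

\end{document}
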